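\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\K}{\tilde{\Theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\x}{x_{(n)}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{\bf Posterior Projection Attains Rates That No Truncated Log-Concave Prior Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity and convexity can be imposed in Bayesian regression by truncating the prior, or by projecting draws from the unconstrained posterior. Projection is usually defended as a computational shortcut. We prove that it also has a statistical advantage. In the Gaussian white noise model, for every fixed log-concave prior, convex constraint and true function, the projected posterior attains each nonparametric polynomial rate that the truncated posterior attains. For shape constraints, no choice of log-concave prior lets truncation catch up. Over bounded monotone functions of $d$ variables, every log-concave prior that obeys the constraint, however it depends on the sample size $n$, has worst-case bias of order at least $n^{-1/(2d+2)}$. This order is sharp and is polynomially larger than the error of projection: $n^{-1/4}$ against $n^{-1/3}$ when $d=1$. For fixed priors and smooth functions we find the exact trade-off. In particular, truncating a rate-optimal prior costs one derivative of smoothness under monotonicity, and two under convexity, at every truth with a flat patch. Projection in the posterior Mahalanobis norm suffers the same loss, whereas projection in $L^2$ does not.
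\end{abstract}

\section{Introduction}\label{sec:intro}

Log-concave priors, among them Gaussian processes and Laplace series, are a mainstay of Bayesian function estimation. With a Gaussian likelihood they give log-concave posteriors, and they attain minimax rates over the classical smoothness classes \citep{vvvz,adh}. Conditioning on a convex set preserves log-concavity. It is therefore natural to incorporate the knowledge that a function is monotone or convex by restricting such a prior to the functions of that shape, as is done in computer emulation \citep{maatouk,lopez}. One would expect correct information of this kind to do no harm.

To be specific, let $\Pi$ be a prior on a function space $\Theta$, let $\K\subset\Theta$ be the constraint set, and let $\x$ denote the data. The \emph{truncated} and \emph{projected} posteriors are
\begin{equation}\label{eqn:two}
\Pi_{\K}(A\mid\x)=\frac{\Pi(A\cap\K\mid\x)}{\Pi(\K\mid\x)},
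\qquad
\tilde\Pi_{\K}(A\mid\x)=\Pi(\mathrm{T}^{-1}A\mid\x),
\end{equation}
where $\mathrm{T}$ maps a function to its nearest point in $\K$. The first is the Bayesian posterior of the restricted prior. The second is a post-processing of the unconstrained posterior.

Projection was developed for particular constraints by \citet{dunson}, \citet{lin} and \citet{chakraborty}, and in general by \citet{astfalck}. The last of these papers proves that projection retains the contraction rate of the unconstrained posterior in the norm used to project. It reports that projection has performed better than truncation in applications, but explicitly makes no claim of dominance, and conjectures that truncation to a full-dimensional set has similar guarantees. It also recommends the Mahalanobis norm for projecting Gaussian posteriors. In fixed dimension these choices affect constants rather than rates; see \citet{brunel} for truncation and \citet{freyberger} for the choice of norm.

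Less is known in function spaces. The closest work is that of \citet{zhou}, who show that high-dimensional truncated normal priors move mass away from the boundary, and who observe a resulting bias where a monotone function is flat. Lower bounds on contraction rates are available for unconstrained Gaussian priors \citep{castillo} and for the Bayesian lasso \citep{csv}. \citet{aw} give a bound for all Gaussian priors, based on the linearity of the posterior mean. A truncated posterior mean is not linear, and we know of no earlier bound that covers all truncated Gaussian priors, let alone all log-concave ones.

We settle the comparison at the level of polynomial rates. Projection is never slower than truncation of the same fixed log-concave prior. Under shape constraints, it is polynomially faster in the worst case than truncation of \emph{any} log-concave prior, and we determine by how much. For bounded monotone functions this remains true when the prior is redesigned at each sample size. The function-space version of the conjecture above is thus false. The cause of the loss is geometric. A monotone function can vary on a fine scale only by rising on a coarse one. A log-concave prior that allows fine-scale variation at some truths cannot switch it off at others, and so it tilts functions that should be flat.

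The paper is organized as follows. Section~\ref{sec:def} defines the procedures, gives a simple example and shows that projection is never slower. Section~\ref{sec:asymp} contains the lower bounds and the priors that attain them. Section~\ref{sec:cases} evaluates the rates in standard cases. Section~\ref{sec:relax} examines the assumptions, and Section~\ref{sec:disc} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{The Truncated and Projected Posteriors}\label{sec:def}

\subsection{Definition}

The following assumptions are in force throughout.

\begin{assumption}\label{ass:model}
The parameter space is $\Theta=L^2([0,1]^d)$ with norm $\norm{\cdot}$, and $\x=f_0+n^{-1/2}\xi$, where $\xi$ is standard Gaussian white noise.
\end{assumption}

\begin{assumption}\label{ass:set}
The set $\K$ is closed and convex. Whenever a prior $\Pi$ is truncated, or its posterior is projected in the Mahalanobis norm, $\Pi(\K)>0$.
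\end{assumption}

A Borel probability measure $\Pi$ on $\Theta$ is \emph{log-concave} if
\begin{equation}\label{eqn:lc}
\Pi\{\lambda A+(1-\lambda)A'\}\ge\Pi(A)^\lambda\,\Pi(A')^{1-\lambda}
\end{equation}
for all compact $A,A'$ and $0<\lambda<1$. Equivalently, each finite-dimensional marginal has a log-concave density on an affine subspace \citep{borell74}. Gaussian measures and series with independent log-concave coefficients qualify, as do their restrictions to $\K$. A log-concave prior supported on $\K$ is its own truncation, so our results on truncation cover all such priors.

We write $\E_g$ and $\PP_g$ for the experiment in which data are generated with truth $g$, and $f$ is then drawn from the posterior under discussion. Its \emph{risk} at $f_0$ is $\E_{f_0}\norm{f-f_0}^2$. Its \emph{bias} is $\E_{f_0}f-f_0$, which is also the bias of the posterior mean. It \emph{has exponent $a$} at $f_0$ if $n^a\norm{f-f_0}$ is bounded in $\PP_{f_0}$-probability; this is contraction at rate $n^{-a}$ in the usual sense. The closed ball in $\Theta$ is denoted $B(g,\eps)$.

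The two \emph{shape cones} are the monotone cone, of functions nondecreasing in each variable, and the cone of convex functions. We put $k=1$ for the first and $k=2$ for the second, so that $\partial_1^kf\ge0$ in the sense of distributions for $f\in\K$.

\subsection{A simple example}

Let $d=1$, let $\K$ be the monotone cone, and put a flat prior on step functions with $N$ equal bins. Take $f_0=0$, and let $y$ be the binned data. Since $\K$ is a cone, $t^N\int_{\K}\exp(-n\norm{y-tf}^2/2)\dd f$ does not depend on $t>0$. Differentiating at $t=1$ and applying Stein's identity gives
\[
\E_0\norm{f}^2=\frac Nn+\E_0\langle y,f\rangle=\frac Nn+\E_0\tr\mathrm{Cov}(f\mid y)\ge\frac Nn
\]
for the truncated posterior. A projected draw is the isotonic regression of Gaussian noise, and has risk $(2/n)\sum_{i\le N}1/i$ \citep{amelunxen}. Truncation pays for every bin, while projection pays only for $\log N$ of them. One might hope to repair this with correlations, shrinkage or a better basis. Theorem~\ref{the:bias} shows that no log-concave prior improves on the worst-case rate obtained by simply taking $N\approx\sqrt n$.

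\subsection{Choosing the norm}

By default $\mathrm T$ is the $L^2$ projection. It is non-expansive, so it never increases the risk at a truth in $\K$.

A Gaussian prior offers a second choice. Let it have covariance $\Lambda$ and reproducing kernel Hilbert space $\HH$, with unit ball $\HH_1$. The posterior covariance is $\Sigma_n=\Lambda(I+n\Lambda)^{-1}$, and the associated Mahalanobis norm is
\begin{equation}\label{eqn:mahal}
\norm{v}_n^2=\norm{v}_{\HH}^2+n\norm{v}^2,\qquad v\in\HH .
\end{equation}
Since $\Pi(\K)>0$, almost every draw $f$ lies in $\K+\HH$. Its \emph{Mahalanobis projection} $\mathrm T_nf$ is the unique $g\in\K\cap(f+\HH)$ minimizing $\norm{g-f}_n$. This is the function-space form of the projection recommended by \citet{astfalck}.

\subsection{Projection is never slower}

For a log-concave prior, the mass near the truth controls the risk, without any testing or entropy condition.

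\begin{lemma}\label{lem:mass}
If $\Pi$ is log-concave, then for all $f_0\in\Theta$, $n\ge1$ and $\eps>0$ its posterior satisfies
\[
\E_{f_0}\norm{f-f_0}^2\le4\eps^2-\frac4n\log\Pi\{B(f_0,\eps)\}.
\]
\end{lemma}

Bounds of this form are known for Gaussian priors \citep{vvvz}, and for arbitrary priors when the likelihood is tempered \citep{tzhang}. Together with a converse, Lemma~\ref{lem:mass} gives the following comparison.

\begin{theorem}\label{the:never}
Let $\Pi$ be log-concave and independent of $n$. Let $f_0\in\K$ and $0<a<1/2$, and put $p=1/a-2$. The truncated posterior has exponent $a$ at $f_0$ if and only if
\begin{equation}\label{eqn:priormass}
-\log\Pi\{\K\cap B(f_0,\eps)\}=O(\eps^{-p})\quad\text{as }\eps\to0 .
\end{equation}
In that case the unconstrained posterior and its $L^2$ projection have risk $O(n^{-2a})$ at $f_0$. If $\Pi$ is Gaussian, so does its Mahalanobis projection.
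\end{theorem}

\section{Asymptotic Results}\label{sec:asymp}

\subsection{Priors that depend on the sample size}

For the monotone cone, in any dimension, let $\F$ be the class of monotone functions with values in $[0,1]$. For the convex cone take $d=1$, and let $\F$ be the class of convex $1$-Lipschitz functions with values in $[0,1]$. Define
\[
\eps_n=n^{-\frac{2k-1}{2(2k-1+d)}}=
\begin{cases}n^{-1/(2d+2)}&\text{for the monotone cone},\\ n^{-3/8}&\text{for the convex cone}.\end{cases}
\]

\begin{theorem}\label{the:bias}
There are positive constants $c$, $C$ and $n_0$, depending only on $d$, such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] For every log-concave prior there is $f_0\in\F$ at which the truncated posterior satisfies
\[
\norm{\E_{f_0}f-f_0}\ge c\,\eps_n,\qquad
\PP_{f_0}\bigl(\norm{f-f_0}\le c\,\eps_n/2\bigr)\le\frac{8}{c^2n\eps_n^2}.
\]
One may take $f_0$ to be either zero or, in the monotone case, an indicator function and, in the convex case, a hinge $(x-t)_+$.
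\item[(b)] There is a log-concave prior on $\K$ whose posterior has risk at most $C\eps_n^2$ throughout $\F$.
\end{enumerate}
\end{theorem}

Since $n\eps_n^2\to\infty$, almost all of the posterior mass is in the wrong place. The error is a bias, so reporting the posterior mean does not remove it. For $d=k=1$ the rate $n^{-1/4}$ coincides with that of the best linear estimator of a function of bounded variation \citep{dj}. The next proposition provides the comparison.

\begin{proposition}\label{prop:proj}
Let $\K$ be the monotone cone.
\begin{enumerate}
\item[(a)] Put a flat prior on the functions that are constant on the cells of the regular grid with $\lceil n^{1/d}\rceil$ cells per side. The projected posterior has worst-case risk over $\F$ of order at most $n^{-2/3}$ if $d=1$, and $n^{-1/d}\log^4n$ if $d\ge2$. When $d=1$, its risk at zero and at monotone indicator functions is $O(n^{-1}\log n)$.
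\item[(b)] When $d=1$, there are log-concave priors whose unconstrained posteriors have worst-case risk $O(n^{-2/3}\log n)$ over $\F$.
\end{enumerate}
\end{proposition}

Part (a) is a direct consequence of known bounds for isotonic least squares \citep{czhang,bellec,han}; compare \citet{chakraborty}. Its worst-case rates are minimax, up to logarithms when $d\ge2$. At the very truths where truncation has error $n^{-1/4}$, projection converges at a nearly parametric rate. Part (b) shows that log-concavity alone is not the obstacle. The loss comes from requiring a log-concave prior to obey the constraint.

\subsection{Fixed priors and smooth functions}

The truths in Theorem~\ref{the:bias} have jumps or kinks. For priors that do not depend on $n$, a loss persists over every H\"older class. From here on $\K$ is either shape cone, in any dimension.

Let $C^\beta$ be the H\"older space on $[-1,2]^d$; for integer $\beta$, the derivatives of order $\beta-1$ are Lipschitz. Its members belong to $\Theta$ by restriction. A function $f_0\in\K$ has a \emph{flat patch} if $\partial_1^kf_0=0$ on some open cube in $(0,1)^d$. Examples are a monotone function with a plateau and a convex function with an affine piece. For $q\in\{1,2\}$ and $\alpha\ge\beta>0$ define
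\begin{equation}\label{eqn:exponents}
a_1=\frac{\beta}{2\beta+d+q(\alpha-\beta)},\qquad
a_0=\frac{(\alpha-k)_+}{2(\alpha-k)_++d}.
\end{equation}
As $\alpha$ grows from $\beta$, the exponent $a_1$ falls from the minimax value $\beta/(2\beta+d)$ to zero, and $a_0$ rises to $1/2$.

\begin{theorem}\label{the:tradeoff}
Let $\Pi$ be log-concave and independent of $n$. Take $q=1$, or $q=2$ if $\Pi$ is Gaussian. Suppose that the unconstrained or the truncated posterior has exponent $a_1$ at every point of some ball in $C^\beta$. Then, at every $f_0\in\K$ with a flat patch, the truncated posterior satisfies
\[
\liminf_{n\to\infty}\PP_{f_0}\bigl(\norm{f-f_0}\le n^{-a}\bigr)=0\qquad\text{for all }a>a_0 .
\]
In particular, it has no exponent greater than $a_0$ at $f_0$.
\end{theorem}

Take $\alpha=\beta$. A prior that is rate-optimal for smoothness $\beta$ then does no better, after truncation, than the rate for smoothness $\beta-k$. This holds even if $f_0$ is infinitely differentiable. If $\beta\le k$, no polynomial rate survives.

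The trade-off is exact. Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ with $r>\alpha+d$ continuous derivatives, with the scaling functions included in level $0$. Keep the elements $\psi_{jl}$ whose supports meet $[0,1]^d$, and let $\Pi^{\alpha,q}$ be the law of
\begin{equation}\label{eqn:series}
\sum_{j\ge0}\sum_l2^{-j(\alpha+d/2)}Z_{jl}\psi_{jl},
\end{equation}
where the $Z_{jl}$ are independent with density proportional to $\exp(-|z|^q)$. These are the usual Laplace and Gaussian series priors \citep{adh}. Let $\F^\beta$ consist of the functions in $C^\beta$ that have the required shape on $[-1,2]^d$.

\begin{theorem}\label{the:attain}
Under $\Pi^{\alpha,q}$ the unconstrained posterior has exponent $a_1$ throughout $C^\beta$. If $\alpha>k$, then $\Pi^{\alpha,q}(\K)>0$ and the truncated posterior has exponent $a_0$ at $f_0=0$. If in addition $d=1$ or $\beta\le2$, it has exponent $\min(a_0,a_1)$ throughout $\F^\beta$.
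\end{theorem}

Balancing $a_0$ and $a_1$ gives the best rate over all priors.

\begin{corollary}\label{cor:best}
Let $\beta\ge k$, and put $a^*_q=1/(2+p)$, where $p$ is the positive root of
\[
(p+q)(\beta p-d)=qkp .
\]
Then $a_q^*<\beta/(2\beta+d)$. No fixed log-concave prior has a truncated posterior with an exponent greater than $a_1^*$ throughout $\F^\beta$. For Gaussian priors the same holds with $a_2^*$. Both bounds are attained if $d=1$ or $\beta\le2$. In contrast, the $L^2$ projection of the posterior under $\Pi^{\beta,2}$ has exponent $\beta/(2\beta+d)$ throughout $\F^\beta$.
\end{corollary}

\subsection{Mahalanobis projection and coverage}

By Theorem~\ref{the:never}, Mahalanobis projection is at least as fast as truncation. It nevertheless meets the same obstacle.

\begin{theorem}\label{the:mahal}
In Theorem~\ref{the:tradeoff}, let $\Pi$ be Gaussian, $q=2$ and $a_0<a_1$. Then the Mahalanobis projection of the posterior has no exponent greater than $a_0$ at any $f_0\in\K$ with a flat patch.
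\end{theorem}

This does not contradict the contraction theorem of \citet{astfalck}, which requires the loss to be equivalent to the projection norm. It shows that the requirement matters for the recommended norm.

Truncation does not widen a Gaussian posterior, so its credible sets give no warning of the loss.

\begin{corollary}\label{cor:cover}
In the setting of Theorem~\ref{the:mahal}, take the $L^2$ credible ball of the truncated posterior, centered at its mean, at any fixed level in $(0,1)$. Multiply its radius by $n^\eta$, where $0\le\eta<a_1-a_0$. At every $f_0\in\K$ with a flat patch, the frequentist coverage of the enlarged ball has lower limit zero.
\end{corollary}

\section{Case Studies}\label{sec:cases}

\subsection{Case Study 1: Mat\'ern priors}

For a Mat\'ern process of smoothness $\nu>k$, Lemmas 3 and 4 of \citet{vvvz} give $-\log\Pi\{B(g,\eps)\}=O(\eps^{-d/\nu})$ for every $g\in C^\beta$ with $\beta>\nu$. By Lemma~\ref{lem:mass}, the unconstrained posterior has exponent $\nu/(2\nu+d)$ there. This is $a_1$ with $q=2$ and $\alpha=\beta+d(\beta-\nu)/(2\nu)$. Now let $\beta\downarrow\nu$ in Theorems~\ref{the:tradeoff} and~\ref{the:mahal}. At a truth with a flat patch, neither truncation nor Mahalanobis projection has an exponent greater than
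\[
\frac{\nu-k}{2(\nu-k)+d}.
\]
Consider, for instance, a smooth dose--response curve with a plateau and the Mat\'ern-$3/2$ prior. Ignoring monotonicity gives the rate $n^{-3/8}$, and $L^2$ projection retains it. Truncation and Mahalanobis projection have exponent at most $1/4$, which is worse than isotonic regression with no smoothing at all.

\subsection{Case Study 2: The best prior for a smooth class}

Table~\ref{tab:rates} evaluates Corollary~\ref{cor:best} in one dimension. For Lipschitz monotone functions, the best log-concave exponent is $1/(2+p)$ with $p$ the golden ratio. In each row the optimal priors are smoother than the class. They give up accuracy at typical functions in order to reduce the bias at flat ones.

\begin{table}[h]
\centering
\caption{Contraction exponents over $\F^\beta$ for $d=1$. The first column is minimax. The last two are the best over all fixed priors of the stated type.}\label{tab:rates}
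\begin{tabular}{lccc}
\toprule
&$L^2$ projection&Truncated&Truncated\\
&&log-concave&Gaussian\\
\midrule
Monotone, $\beta=1$&$0.333$&$0.276$&$0.250$\\
Monotone, $\beta=2$&$0.400$&$0.369$&$0.360$\\
Convex, $\beta=2$&$0.400$&$0.333$&$0.305$\\
\bottomrule
\end{tabular}
\end{table}

\section{Relaxations and Extensions}\label{sec:relax}

\subsection{Other Models and Constraints}

The proof of Theorem~\ref{the:tradeoff} uses Assumption~\ref{ass:model} only to bound the Kullback--Leibler divergence between the laws of the data by $Cn\norm{f-f_0}^2$. That theorem, and the negative part of Corollary~\ref{cor:best}, therefore also hold for Gaussian and logistic regression with a random design of bounded density.

The only property of $\K$ used in Theorems~\ref{the:tradeoff} and~\ref{the:mahal}, beyond Assumption~\ref{ass:set}, is that $\partial_1^kf\ge0$. They apply equally to monotonicity in a single input, and to a shape constraint combined with bounds. The constraint must hold on a continuum. Finite bases that guarantee this, as in \citet{maatouk}, fall under Theorem~\ref{the:bias}. Methods that enforce it only at finitely many points do not.

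\subsection{Other Priors}

Log-concavity cannot be dropped. A uniform prior on a suitable finite net of $\F$ obeys the constraint and, when $d=1$, attains the minimax rate \citep{ghosal}. Hierarchical mixtures, nonlinear transformations of Gaussian processes and data-dependent priors are in general outside our lower bounds. The results for smooth classes also require the prior to be fixed, and say nothing about a sieve whose dimension is tuned to $n$ and $\beta$. Theorem~\ref{the:bias} has no such restriction.

\section{Discussion}\label{sec:disc}

For the problems studied here, a Bayesian posterior cannot combine a log-concave prior, an exactly enforced shape constraint and the minimax rate. The projected posterior keeps log-concave sampling and the exact constraint, and it reaches the rate by applying the constraint after the update. This gives a statistical reason to project. It also bears on the choice of norm: the Mahalanobis norm preserves the local character of the prior's sample paths, but it can undo the gain in rate.

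Several questions remain. We have not determined the best rate in Theorem~\ref{the:bias} for convex functions of several variables. We have not shown that the bounds of Corollary~\ref{cor:best} are attained when $d\ge2$ and $\beta>2$, which would follow from shape-preserving approximation of high order. Finally, Theorem~\ref{the:never} compares rates, and does not order the methods at a fixed sample size.

\appendix
\section{Proofs}\label{app:proofs}

Constants $c$ and $C$ may change from line to line. Finite-dimensional norms are written $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. With truth $g$, the posterior density with respect to $\Pi$ is proportional to
\[
L_g(f)=\exp\{\sqrt n\,\xi(f-g)-n\norm{f-g}^2/2\}.
\]
We use the following standard facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave \citep{prekopa}. Reweighting a Gaussian law by a log-concave function does not increase its covariance \citep{bl}.
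\item For probability measures $P,Q$ and an event $E$, data processing gives
\begin{equation}\label{eqn:kl}
P(E)\log\{1/Q(E)\}\le\mathrm{KL}(P,Q)+\log2 .
\end{equation}
\item For Gaussian $\Pi$, the isoperimetric inequality \citep{borell75} states that
\begin{equation}\label{eqn:iso}
\Pi(A+t\HH_1)\ge\Phi[t+\Phi^{-1}\{\Pi(A)\}]\ge\Phi\bigl[t-\{-2\log\Pi(A)\}^{1/2}\bigr].
\end{equation}
\item By the Varshamov--Gilbert bound there is a \emph{code} $\Sc\subset\{0,1\}^M$ with $|\Sc|\ge e^{M/8}$, any two members of which differ in at least $M/4$ places.
\end{itemize}

\begin{lemma}\label{lem:concave}
Let $\Pi$ be log-concave, and let $y\mapsto g_y\in\Theta$ be affine on a convex subset of a Euclidean space. Let $U(f,y)\ge n\norm{f-g_y}^2/2$ be continuous and jointly convex. Then
\[
\Psi(y)=\E\log\int\exp\{\sqrt n\,\xi(f-g_y)-U(f,y)\}\dd\Pi(f)
\]
is finite and concave. For every bounded Borel set $A$,
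\[
\log\Pi(A)-\sup_{f\in A}U(f,y)\le\Psi(y)\le0 .
\]
\end{lemma}

\begin{proof}\textbf{(of Lemma~\ref{lem:concave})}
The integral has mean at most one, which gives the upper bound. For the lower bound, restrict the integral to $A$ and apply Jensen's inequality. A compact $A$ of positive mass shows that $\Psi$ is finite.

Let $P_N$ project onto the first $N$ elements of an orthonormal basis, and replace $\xi$ by $P_N\xi\in\Theta$. The integrand becomes bounded, continuous and jointly log-concave. If we also replace $\Pi$ by its image under $P_{N'}$, the integral is log-concave in $y$ by Pr\'ekopa's theorem. Let $N'\to\infty$, using dominated convergence, and then let $N\to\infty$. In the second limit the integral converges in mean for each $y$, because for each $f$ the integrand does so and has mean at most one. Each instance of the log-concavity inequality thus holds almost surely. Take logarithms and expectations.
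\end{proof}

\begin{proof}\textbf{(of Lemma~\ref{lem:mass})}
Apply Lemma~\ref{lem:concave} with $y\in[1/2,1]$, $g_y=f_0$ and the jointly convex function $U(f,y)=n\norm{f-f_0}^2/(2y)$. Concavity and the two bounds of that lemma give, for $y<1$,
\[
\frac{\Psi(1)-\Psi(y)}{1-y}\le2\{\Psi(1)-\Psi(1/2)\}\le2n\eps^2-2\log\Pi\{B(f_0,\eps)\}.
\]
Since $-\log z\ge1-z$,
\[
\Psi(1)-\Psi(y)\ge\E_{f_0}\bigl[1-\exp\{-(1/y-1)\,n\norm{f-f_0}^2/2\}\bigr].
\]
Divide by $1-y$ and let $y\uparrow1$. By Fatou's lemma, the lower limit is at least $n\E_{f_0}\norm{f-f_0}^2/2$.
\end{proof}

\begin{lemma}\label{lem:var}
For a log-concave prior and any $g,u\in\Theta$, the variance of $\langle u,f\rangle$ under $\PP_g$ is at most $2\norm{u}^2/n$.
\end{lemma}

\begin{proof}\textbf{(of Lemma~\ref{lem:var})}
In finite dimension the posterior covariance is at most $I/n$, by the Brascamp--Lieb inequality. The Jacobian of the posterior mean with respect to the data is $n$ times this covariance. The Gaussian Poincar\'e inequality therefore bounds the variance of the posterior mean of $\langle u,f\rangle$ by $\norm u^2/n$. Add the two contributions.

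In general, choose a basis whose first element is parallel to $u$, and condition on the first $N$ coordinates of the data only. As $N\to\infty$, the likelihoods and their $\Pi$-integrals are uniformly integrable martingales. Hence the posterior densities converge almost everywhere. Write the variance as half the mean squared difference of two independent copies, and apply Fatou's lemma.
\end{proof}

The next lemma iterates over scales a comparison of prior masses of the kind used by \citet{castillo}.

\begin{lemma}\label{lem:necessary}
Let $\Pi$ be any prior independent of $n$. Let $0<a<1/2$ and $p=1/a-2$. If its posterior satisfies $\liminf_n\PP_{f_0}(\norm{f-f_0}\le Dn^{-a})>0$ for some $D$, then $-\log\Pi\{B(f_0,\eps)\}\le C\eps^{-p}$ for all $0<\eps\le1$.
\end{lemma}

\begin{proof}\textbf{(of Lemma~\ref{lem:necessary})}
Write $\varphi(\eps)=-\log\Pi\{B(f_0,\eps)\}$ and $n=\lceil(D/\eps)^{1/a}\rceil$. For all small $\eps$, the event $E=\{f\in B(f_0,\eps)\}$ has $\PP_{f_0}$-probability at least some fixed $\pi_0>0$. In particular, $\varphi$ is finite.

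Let $\Pi'$ be $\Pi$ conditioned on $B(f_0,2\eps)$. Draw $f$ from the posterior of $\Pi'$, given data generated either from $f_0$ or from the $\Pi'$-mixture. Call the two joint laws $P$ and $Q$. Then $P(E)\ge\pi_0$ and $Q(E)=\Pi'\{B(f_0,\eps)\}$. By convexity of the divergence, $\mathrm{KL}(P,Q)\le2n\eps^2$. Inequality \eqref{eqn:kl} gives $\varphi(\eps)-\varphi(2\eps)\le C\eps^{-p}$. Sum this over $\eps,2\eps,4\eps,\dots$ up to a fixed radius.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:never})}
The equivalence follows by applying Lemma~\ref{lem:necessary}, and Lemma~\ref{lem:mass} with $\eps=n^{-a}$, to the truncated prior. Under \eqref{eqn:priormass}, Lemma~\ref{lem:mass} applied to $\Pi$ bounds the unconstrained risk, and hence the risk of the $L^2$ projection.

Now let $\Pi$ be Gaussian. Write $\Pi(\K\mid\x)=\int_{\K}L_{f_0}\dd\Pi/\int L_{f_0}\dd\Pi$. The two Jensen bounds of Lemma~\ref{lem:concave} give
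\[
-\E_{f_0}\log\Pi(\K\mid\x)\le n\eps^2/2-\log\Pi\{\K\cap B(f_0,\eps)\}.
\]
Applying \eqref{eqn:iso} to the Gaussian posterior gives
\[
\E(\norm{\mathrm T_nf-f}_n^2\mid\x)\le2-4\log\Pi(\K\mid\x).
\]
Since $\norm{\cdot}^2\le\norm{\cdot}_n^2/n$, the choice $\eps=n^{-a}$ yields $\E_{f_0}\norm{\mathrm T_nf-f}^2=O(n^{-2a})$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:bias})}
Put $m=\lceil n^{1/(2k-1+d)}\rceil$ and $M=m^d$. Then
\[
n\eps_n^2\le M\le Cn\eps_n^2,\qquad m^{k-1/2}\asymp1/\eps_n .
\]

(a) The probability bound follows from the bias bound by Lemma~\ref{lem:var} and Chebyshev's inequality in the direction of the bias. We may assume $\Pi(\K)=1$. Write $b(g)=\E_gf-g$, which exists by Lemma~\ref{lem:mass}. Let $\delta$ be the supremum of $\norm{b(g)}$ over zero and the indicators, or the hinges, in $\F$. If the bias bound fails for every $c$ and $n_0$, there are sample sizes $n\to\infty$ and priors for which $\delta=o(\eps_n)$. We derive a contradiction. All estimates below are uniform in the indices $l$ and $s$.

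\emph{Step 1: measurements of $\partial_1^kf$.}
Divide $[0,1]^{d-1}$ into cubes $I_j$ of side $1/m$, indexed in the natural way by $j\in\{1,\dots,m\}^{d-1}$. When $d=1$ there is a single index. Put $h=1/\{2(d+3)m\}$ and $t_i=1/4+ih$ for $1\le i\le(d+2)m$.

Fix $\chi\in C_c^\infty(-1/2,1/2)$ with $0\le\chi\le1=\chi(0)$. The functions $\chi_i=\chi\{(\cdot-t_i)/h\}$ have disjoint supports in $[1/4,3/4]$. Fix a nonnegative $\chi_*\in C_c^\infty(0,1)$ equal to one on that interval. Define the linear functionals
\[
\theta_{ij}(f)=(-1)^k\!\int_{[0,1]\times I_j}\!f(x)\chi_i^{(k)}(x_1)\dd x,\qquad
\theta_*(f)=(-1)^k\!\int f(x)\chi_*^{(k)}(x_1)\dd x,
\]
and let $\theta=(\theta_{ij})$. For $f\in\K$, the positivity of $\partial_1^kf$ gives
\begin{equation}\label{eqn:positive}
\theta_{ij}(f)\ge0,\qquad|\theta(f)|_1\le\theta_*(f).
\end{equation}

Let $s=(s_{lj})\in\{0,1\}^M$, where $1\le l\le m$. Define $g_{ls}$ on $[0,1]\times I_j$ by
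\[
g_{ls}(x)=(x_1-t_{i(j)})_+^{k-1},\qquad i(j)=2l+s_{lj}+\sum_{r=1}^{d-1}(m-j_r),
\]
where $z_+^0$ is the indicator of $z>0$. The index $i(j)$ is nonincreasing in each $j_r$, so $g_{ls}$ is an indicator or a hinge in $\F$. The vector $\theta(g_{ls})$ equals $m^{1-d}$ at the positions $(i(j),j)$ and vanishes elsewhere. Also $\theta_*(g_{ls})=1$.

\emph{Step 2: small bias makes the measurements accurate.}
Put $\rho(g)=\E_g|\theta(f-g)|_1$. By \eqref{eqn:positive}, $\rho(0)\le\theta_*\{b(0)\}\le C\delta$.

Let $g=g_{ls}$. The $m^{d-1}$ functionals $\theta_{i(j)j}$ are orthogonal, and each has norm at most $Cm^{k-1/2}m^{-(d-1)/2}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:var} give
\[
\Delta:=\E_g\sum_j|\theta_{i(j)j}(f-g)|\le Cm^{k-1/2}\bigl\{\delta+(m^{d-1}/n)^{1/2}\bigr\}=o(1).
\]
By \eqref{eqn:positive}, the other entries of $\theta(f)$ are nonnegative, and their expected sum is at most $(1+C\delta)-(1-\Delta)$. Hence $\rho(g_{ls})\le2\Delta+C\delta=o(1)$.

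\emph{Step 3: interpolation between truths.}
For $\kappa\ge0$ define
\[
\Psi_\kappa(g)=\E\log\int L_g(f)\exp\{-\kappa|\theta(f-g)|_1\}\dd\Pi(f).
\]
This is concave in $g$ by Lemma~\ref{lem:concave}. Jensen's inequality under the posterior gives
\begin{gather*}
\Psi_\kappa(g)\ge\Psi_0(g)-\kappa\rho(g),\\
\Psi_0(g+v)\ge\Psi_0(g)+n\langle b(g),v\rangle-n\norm v^2/2 .
\end{gather*}
By concavity, $\Psi_0(g+v)-\Psi_0(g)\le\{\Psi_0(g)-\Psi_0(g-tv)\}/t$ for $t>0$. Apply the second inequality to $-tv$ and let $t\downarrow0$, to obtain
\begin{equation}\label{eqn:tangent}
\Psi_0(g+v)\le\Psi_0(g)+n\langle b(g),v\rangle .
\end{equation}

Put $\lambda=\eps_n/10$ and $\bar g_s=(\lambda/m)\sum_lg_{ls}$, so that $\norm{\bar g_s}\le\lambda$. Using \eqref{eqn:tangent} at $g_{ls}$ and at $0$ gives
\[
\Psi_0(g_{ls})\ge\Psi_0(0)-n\delta,\qquad\Psi_0(\bar g_s)\le\Psi_0(0)+n\delta\lambda .
\]
By concavity, $\Psi_\kappa(\bar g_s)\ge(1-\lambda)\Psi_\kappa(0)+(\lambda/m)\sum_l\Psi_\kappa(g_{ls})$. Let $\Sc$ be a code, and take $\kappa=4\lambda^{-1}\log|\Sc|\le4M/\lambda$. These bounds and Step 2 give
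\begin{equation}\label{eqn:gap}
\Psi_0(\bar g_s)-\Psi_\kappa(\bar g_s)\le2n\delta\lambda+\kappa\bigl\{\rho(0)+\lambda\max_l\rho(g_{ls})\bigr\}=o(M).
\end{equation}

\emph{Step 4: counting.}
The left side of \eqref{eqn:gap} is the mean, under the truth $\bar g_s$, of the nonnegative statistic
\[
Y_s=-\log\int\exp\{-\kappa|\theta(f-\bar g_s)|_1\}\dd\Pi(f\mid\x).
\]
Let $E_s=\{Y_s\le\frac12\log|\Sc|\}$. By Markov's inequality, $\min_s\PP_{\bar g_s}(E_s)\to1$.

For fixed $j$, distinct pairs $(l,s_{lj})$ give distinct indices $i(j)$. Each place at which $s$ and $s'$ differ therefore contributes $2\lambda/M$ to $|\theta(\bar g_s-\bar g_{s'})|_1$. For distinct $s,s'\in\Sc$ this distance is at least $\lambda/2$. So each $f$ satisfies $|\theta(f-\bar g_s)|_1<\lambda/4$ for at most one $s\in\Sc$, and
\[
\sum_{s\in\Sc}e^{-Y_s}\le1+|\Sc|e^{-\kappa\lambda/4}=2 .
\]
At most $2|\Sc|^{1/2}$ of the events $E_s$, $s\in\Sc$, can occur together. Hence some $s\in\Sc$ has $\PP_0(E_s)\le2|\Sc|^{-1/2}\le2e^{-M/16}$. The divergence between the laws of the data under $\bar g_s$ and $0$ is at most $n\lambda^2/2\le M/200$. By \eqref{eqn:kl},
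\[
\PP_{\bar g_s}(E_s)\le\frac{M/200+\log2}{M/16-\log2}\to0.08,
\]
which is a contradiction.

(b) Let $V$ be the space of functions constant on the $m^d$ grid cells if $k=1$, or continuous and linear on the $m$ grid intervals if $k=2$. Each $f_0\in\F$ has an approximant $g\in V\cap\F$ with
\begin{equation}\label{eqn:approx}
\norm{f_0-g}^2\le Cm^{1-2k}.
\end{equation}
For $k=1$, take cell averages. The cells split into at most $dm^{d-1}$ diagonal chains, and along each chain the oscillations of $f_0$ sum to at most one. For $k=2$, interpolate. The error on an interval is at most $1/m$ times the increase in slope across it, and these increases sum to at most two.

Take the uniform prior on $V\cap\F$; compare \citet{hartigan}. Let $N=\dim V$, and let $y$ be the projection of the data onto $V$. By convexity of $V\cap\F$,
\[
t^N\int_{V\cap\F}\exp\{-n\norm{y-g-t(f-g)}^2/2\}\dd f
\]
is nondecreasing in $t$. Its derivative at $t=1$ gives $\E(\langle f-y,f-g\rangle\mid y)\le N/n$. It follows that $\E(\norm{f-g}^2\mid y)\le2N/n+\norm{y-g}^2$. Since $\E\norm{y-g}^2\le N/n+\norm{f_0-g}^2$, the risk is at most $C(M/n+m^{1-2k})\le C\eps_n^2$.
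\end{proof}

\begin{proof}\textbf{(of Proposition~\ref{prop:proj})}
(a) Let $N$ be the number of cells. The cell values of an unconstrained draw are the cell averages of $f_0$ plus independent Gaussian errors of variance $2N/n\in[2,2^{d+1}]$. Cell averaging preserves monotonicity and does not increase the distance to the draw. The projection is therefore the isotonic least squares fit on the grid.

For a monotone signal in $[0,1]^N$, the average mean squared error of this fit is $O(N^{-2/3})$ if $d=1$ \citep{czhang}, and $O(N^{-1/d}\log^4N)$ if $d\ge2$ \citep{han}. It is $O(N^{-1}\log N)$ if $d=1$ and the signal takes at most three values \citep{bellec}. By \eqref{eqn:approx}, the squared approximation error is $O(n^{-1/d})$.

(b) Put $\eps=n^{-1/3}$ and $J=\lceil2\log_2(1/\eps)\rceil$. Give the Haar coefficients at levels $j<J$ independent Laplace priors of scale $2^{-j/2}\eps$, counting the constant function in level $0$. By Markov's inequality, the centered ball of radius $C\eps\sqrt J$ has prior mass at least $1/2$.

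The absolute level-$j$ coefficients of $f_0\in\F$ sum to at most $C2^{-j/2}$. Translating the ball by the Haar approximation of $f_0$ thus reduces its mass by a factor of at most $\exp(CJ/\eps)$. The approximation error is $O(\eps)$ by \eqref{eqn:approx}. Lemma~\ref{lem:mass} now gives risk $O(J\eps^2)$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:tradeoff})}
Suppose that the lower limit is positive for some $a>a_0$. We may take $a<1/2$. Put $p=1/a-2$ and $p_1=1/a_1-2$, so that
\[
d/p>(\alpha-k)_+,\qquad\beta p_1=d+q(\alpha-\beta).
\]
Lemma~\ref{lem:necessary} gives
\begin{equation}\label{eqn:flatmass}
-\log\Pi\{\K\cap B(f_0,\eps')\}\le C\max\{1,(\eps')^{-p}\},\qquad\eps'>0 .
\end{equation}
It also shows that each $g$ in the given $C^\beta$ ball satisfies, for some integer $D$,
\begin{equation}\label{eqn:smoothmass}
-\log\Pi\{B(g,\eps)\}\le D\eps^{-p_1},\qquad0<\eps\le1 .
\end{equation}
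For fixed $D$ this is a closed condition, because $g\mapsto\Pi\{B(g,\eps)\}$ is upper semicontinuous. By Baire's theorem, a single $D$ works throughout some $C^\beta$ ball. Let $f_1$ be its center.

Let $Q$ be the flat patch and $Q'\subset Q$ a closed cube. Divide $Q'$ into an even number $M\asymp h^{-d}$ of cubes with side $h$ and corners $x_i$; we shall let $h\to0$. Fix $\phi\in C_c^\infty((0,1)^d)$ with $\norm{\partial_1^k\phi}=1$. The functions
\[
\psi_i=h^{k-d/2}\,\partial_1^k\bigl[\phi\{(\cdot-x_i)/h\}\bigr]
\]
are orthonormal. In this proof put $\theta(f)=(\langle f,\psi_i\rangle)_{i\le M}$.

Fix a nonnegative $\chi_*\in C_c^\infty(Q)$ equal to one on $Q'$. Any signed sum of the $\psi_i$ is $\partial_1^ku$ for a test function $u$ with $|u|\le Ch^{k-d/2}\chi_*$. For $f\in\K$ we have $\partial_1^k(f-f_0)\ge0$ on $Q$. Consequently
\begin{equation}\label{eqn:narrow}
|\theta(f-f_0)|_1\le Ch^{k-d/2}|\langle f-f_0,\partial_1^k\chi_*\rangle|\le C_0h^{k-d/2}\norm{f-f_0}.
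\end{equation}
Put $w=ch^{\beta+d/2}$ and $f_s=f_1+w\sum_is_i\psi_i$ for $s\in\{0,1\}^M$. If $c$ is small, every $f_s$ satisfies \eqref{eqn:smoothmass}. Fix $\eps=w\sqrt M/20\asymp h^\beta$.

\emph{The case $q=1$.}
We count disjoint sets, in the spirit of \citet{kuelbs}. Put $\lambda=\eta h^{\alpha-\beta}$ for a small constant $\eta$. Define $\eps'$ by $C_0h^{k-d/2}\eps'=\lambda wM/20$, so that $\eps'\asymp\eta h^{\alpha-k}$. Consider
\[
A_s=\lambda B(f_s,\eps)+(1-\lambda)\{\K\cap B(f_0,\eps')\}.
\]
By \eqref{eqn:narrow}, $\theta(A_s)$ lies within $\ell_1$ distance $\lambda wM/10$ of $\theta\{\lambda f_s+(1-\lambda)f_0\}$. For $s$ in a code, these centers are at least $\lambda wM/4$ apart, so the sets $A_s$ are disjoint. One of them has mass at most $e^{-M/8}$.

The sets $A_s$ are weakly compact, hence closed, and \eqref{eqn:lc} applies to them by inner regularity. With \eqref{eqn:flatmass} and \eqref{eqn:smoothmass}, it gives
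\[
M/8\le\lambda D\eps^{-p_1}+C\max\{1,(\eps')^{-p}\}.
\]
The first term on the right is at most $C\eta h^{-d}$, which is below $M/16$ when $\eta$ is small. The second is $O(h^{-p(\alpha-k)_+})=o(M)$. This is a contradiction.

\emph{The case $q=2$.}
We use \eqref{eqn:flatmass} only through the following consequence of it and \eqref{eqn:iso}:
\begin{equation}\label{eqn:star}
\Pi\bigl[\{\K\cap B(f_0,\eps')\}+C_1(\eps')^{-p/2}\HH_1\bigr]\ge1/2,\qquad0<\eps'\le1 .
\end{equation}
Under $\Pi$, let $\theta(f)\sim\mathcal N(\mu,\Gamma)$. Then $\theta(\HH_1)=\Gamma^{1/2}B_2$, where $B_r$ is the unit $\ell_r$ ball of $\mathbb R^M$. Let $\gamma$ be the $(M/2)$th largest eigenvalue of $\Gamma$. By separation, a closed convex set of Gaussian probability at least $1/2$ contains the mean.

We first bound $\gamma$ from below. By \eqref{eqn:smoothmass} and \eqref{eqn:iso}, the set $B(f_s,\eps)+t_1\HH_1$ has mass at least $1/2$, where $t_1=(2D\eps^{-p_1})^{1/2}$. Hence $\theta(f_s)-\mu\in\eps B_2+t_1\Gamma^{1/2}B_2$. If $P$ projects onto the last $M/2$ eigenvectors of $\Gamma$, then
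\[
|P\{\theta(f_s)-\mu\}|\le\eps+t_1\sqrt\gamma .
\]
For uniformly random $s\in\{0,1\}^M$, the left side has mean square at least $w^2M/8$. Therefore
\begin{equation}\label{eqn:gamma}
\sqrt\gamma\ge c\,h^{\beta}/t_1\ge c\,h^{\alpha+d/2}.
\end{equation}

Next choose $\eps'\asymp h^{d/p}$ so that $t:=C_1(\eps')^{-p/2}=\sqrt M/8$, and put $R=C_0h^{k-d/2}\eps'$. Let $A=RB_1+t\Gamma^{1/2}B_2$. By \eqref{eqn:narrow} and \eqref{eqn:star}, $\theta(f-f_0)\in A$ with probability at least $1/2$. So $\mu-\theta(f_0)\in A$, and $\theta(f)-\mu\in2A$ with probability at least $1/2$.

Let $G$ have as rows the first $M/2$ eigenvectors of $\Gamma$, each divided by the square root of its eigenvalue. Then $Z=G\{\theta(f)-\mu\}$ is standard normal in $\mathbb R^{M/2}$. With probability at least $1/2$,
\[
|Z|^2=\langle G^\top Z,\theta(f)-\mu\rangle\le2R\,|G^\top Z|_\infty+2t|Z| .
\]
Each coordinate of $G^\top Z$ has variance at most $1/\gamma$. With probability tending to one, $|Z|^2\ge M/4$ and $|G^\top Z|_\infty\le2(\gamma^{-1}\log M)^{1/2}$. On the intersection of these events, $M/8\le4R(\gamma^{-1}\log M)^{1/2}$. By \eqref{eqn:gamma}, this implies
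\[
1\le Ch^{d/p-(\alpha-k)}\{\log(1/h)\}^{1/2}.
\]
The right side tends to zero, which is a contradiction.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:attain})}
Let $W$ be the series \eqref{eqn:series}, and suppose that $\gamma=\alpha-k>0$. On the unit cube,
\[
\norm W_{C^k}\le C\sum_j2^{-j\gamma}\max_l|Z_{jl}|.
\]
Put $\tau_j=2^{2\gamma(j-J)}$ for $j\le J$ and $\tau_j=2^{\gamma(j-J)/2}$ for $j>J$. If $|Z_{jl}|\le\tau_j$ for all $j$ and $l$, then $\norm W_{C^k}\le C2^{-J\gamma}$. Minus the log-probability of this event is at most
\[
C\sum_{j\le J}2^{jd}(1+J-j)+C\sum_{j>J}2^{jd}e^{-\tau_j}\le C2^{Jd}.
\]
For $q=1$ and $q=2$, translating a symmetric interval by $z$ multiplies its probability by at least $\exp(-|z|^q)$. Thus, if $g$ is the series \eqref{eqn:series} with coefficients $z_{jl}$,
\begin{equation}\label{eqn:shift}
-\log\Pi(\norm{f-g}_{C^k}\le c\eps)\le\sum_{j,l}|z_{jl}|^q+C\eps^{-d/(\alpha-k)} .
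\end{equation}
The same bound holds with $k=0$ and the supremum norm, for every $\alpha>0$.

Let $f_0\in C^\beta$ and $\delta=\eps^{1/\beta}$. Convolution with a kernel of high order and bandwidth $\delta$ gives a function $g$ on $[-1/2,3/2]^d$ with
\begin{equation}\label{eqn:jackson}
\norm{g-f_0}_\infty\le C\delta^\beta,\qquad\norm g_{C^r}\le C\delta^{\beta-r}.
\end{equation}
Multiply $g$ by a smooth cutoff equal to one on the unit cube. By \eqref{eqn:jackson}, its level-$j$ wavelet coefficients are at most $C2^{-jd/2}\min(2^{-j\beta}+\delta^\beta,\,2^{-jr}\delta^{\beta-r})$. Splitting the sum at $2^j=1/\delta$ gives
\[
\sum_{j,l}|z_{jl}|^q\le C\delta^{-d-q(\alpha-\beta)}=C\eps^{-p_1},\qquad p_1=1/a_1-2.
\]
Since $d/\alpha\le p_1$, Lemma~\ref{lem:mass} and \eqref{eqn:shift} with $k=0$ prove the first assertion.

Suppose now that $g$ has the required shape, and let $f_*(x)=\sum_ix_i^k$. Every function within $C^k$ distance $c\eps$ of $g+\eps f_*$ belongs to $\K\cap B(f_0,C\eps)$. The coefficients of $\eps f_*$, after the cutoff, have bounded $\ell_q$ norm. Hence \eqref{eqn:shift} gives
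\[
-\log\Pi\{\K\cap B(f_0,C\eps)\}\le C\eps^{-p_1}+C\eps^{-d/(\alpha-k)}.
\]
For $f_0=0$ take $g=0$; the first term is then absent. The remaining assertions follow from Theorem~\ref{the:never}, once we find, for each $f_0\in\F^\beta$, a function $g$ with the required shape that satisfies \eqref{eqn:jackson}.

If $\beta\le2$, convolve with an even nonnegative kernel. If $d=1$, we use the theorems of \citet{devore} and \citet{beatson}. They state that a monotone, respectively convex, function $f_0$ with $r'\le r$ continuous derivatives on an interval is within uniform distance $C\delta^{r'}\omega(f_0^{(r')},\delta)$ of a spline of the same shape. The spline has degree $r$ and equally spaced simple knots of spacing comparable to $\delta$, and $\omega$ is the modulus of continuity. With $r'=\lceil\beta\rceil-1$, this is the first bound in \eqref{eqn:jackson}. For the second, apply Markov's polynomial inequality on each knot interval to the difference between $g$ and the Taylor polynomial of $f_0$ of degree $r'$.
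\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:best})}
At $\alpha=\beta$ we have $a_0<a_1$, so the two exponents cross at a unique $\alpha^*>\beta\ge k$. Write their common value as $1/(2+p)$. Then $\alpha^*=k+d/p=\beta+(\beta p-d)/q$, which is the stated equation.

The class $\F^\beta$ contains zero. Since $\beta\ge k$, it also contains a $C^\beta$ ball about $f_*$. Suppose that the truncated posterior has exponent $a>a_q^*$ throughout $\F^\beta$. Decreasing $a$ if necessary, we have $a=a_1$ for some $\alpha\in[\beta,\alpha^*)$. Then $a_0<a$, which contradicts Theorem~\ref{the:tradeoff} at $f_0=0$. The positive assertions follow from Theorem~\ref{the:attain}, with $\alpha=\alpha^*$ and with $\alpha=\beta$.
\end{proof}

\begin{proof}\textbf{(of Theorem~\ref{the:mahal})}
Suppose that the projection has exponent $a>a_0$ at $f_0$. We may assume $a\le a_1$. It suffices to prove \eqref{eqn:star} with $p=1/a-2$, since the case $q=2$ in the proof of Theorem~\ref{the:tradeoff} then gives a contradiction. The trace of $\Sigma_n$ is at most the unconstrained risk at any truth. So \eqref{eqn:smoothmass} and Lemma~\ref{lem:mass} give
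\begin{equation}\label{eqn:trace}
\tr\Sigma_n=O(n^{-2a_1}).
\end{equation}

We represent a draw by randomized optimization, as in \citet{bardsley}. Let $W\sim\Pi$, let $\xi'$ be an independent white noise, and put
\[
F_n=W+n\Sigma_n(f_0-W),\qquad\zeta_n=\sqrt{2n}\,\Sigma_n\xi' .
\]
Comparing means and covariances shows that $F_n+\zeta_n$ has the law of an unconstrained draw under $\PP_{f_0}$. Also $F_n\in W+\HH$ and $\E\norm{\zeta_n}_n^2=2n\tr\Sigma_n$. On each coset of $\HH$ that meets $\K$, the map $\mathrm T_n$ is non-expansive in $\norm\cdot_n$. By \eqref{eqn:mahal} and \eqref{eqn:trace}, therefore,
\[
e_n:=\norm{\mathrm T_nF_n-f_0}=O_P(n^{-a}).
\]
Shifting $W$ by $v\in\HH$ shifts $F_n$ by $(I+n\Lambda)^{-1}v$, whose $\norm\cdot_n$ norm is at most $\norm v_\HH$. Thus $e_n$ is an $n^{-1/2}$-Lipschitz function of $W$ along $\HH$. Applying \eqref{eqn:iso} at its median gives $\E e_n^2=O(n^{-2a})$.

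Completing the square shows that $\mathrm T_nF_n$ attains the minimum
\[
V_n=\min_{g\in\K\cap(W+\HH)}\bigl\{\norm{g-W}_\HH^2+n\norm{g-f_0}^2\bigr\}.
\]
Using this minimizer as a competitor at $2n$ gives $V_{2n}\le V_n+ne_n^2$. Since $V_1$ is finite almost surely and $V_n$ is nondecreasing, summation over powers of two gives $V_n=O_P(n^{1-2a})$. With probability at least $1/2$, then,
\[
W\in\{\K\cap B(f_0,Cn^{-a})\}+Cn^{1/2-a}\HH_1 .
\]
As $n^{1/2-a}=(n^{-a})^{-p/2}$, this is \eqref{eqn:star}.
\end{proof}

\begin{proof}\textbf{(of Corollary~\ref{cor:cover})}
Under the Gaussian posterior, the conditional probability of $\K$ given $\langle u,f\rangle=t$ is log-concave in $t$, by \eqref{eqn:lc}. Truncation therefore does not increase the variance of any linear functional. By \eqref{eqn:trace} and Markov's inequality, the credible ball has radius at most $Cn^{-a_1}$.

Choose $a\in(a_0,a_1-\eta)$. For large $n$, if the enlarged ball contains $f_0$, then the original ball lies in $B(f_0,n^{-a})$. The coverage is thus at most $\PP_{f_0}(\norm{f-f_0}\le n^{-a})$ divided by the credibility level. Theorem~\ref{the:tradeoff} completes the proof.
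\end{proof}

\end{document}
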